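# On the Expressive Power of Gauge Equivariant Convolutional Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gauge equivariant convolutional networks (gauge CNNs) extend convolution to curved spaces, and every such network commutes with the isometries of its domain. To our knowledge, it has been open outside homogeneous spaces whether they can approximate every operator with this symmetry. We introduce a Weisfeiler-Leman test that matches gauge CNNs exactly, and we determine what it sees.

1. A non-constant signal reveals the whole universal cover of the manifold, although the network receives no geometric input. The only possible exceptions are manifolds with a special totally geodesic foliation.
2. On every manifold without such a foliation, including every closed surface, gauge CNNs are universal if and only if the manifold has no hidden symmetry, a condition on its fundamental group.
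3. Gauge CNNs are universal on all closed simply connected manifolds of dimension $d$ if and only if $d\le 3$. In higher dimensions they remain universal for generic metrics, for positively curved metrics and for all metrics on even-dimensional spheres.

## 1 Introduction

Signals on cortical surfaces, artery walls and deformable shapes live on manifolds with no preferred coordinates. Gauge CNNs (Cohen et al., 2019; de Haan et al., 2021) process such signals by parallel transporting nearby features to a common point and applying a steerable kernel. Weiler et al. (2021) proved that these networks are equivariant under isometries.

The converse is the universal approximation problem. It has been studied on the plane (Yarotsky, 2022) and on homogeneous spaces (Kumagai & Sannai, 2020), where the arguments use a group that moves any point to any other. A typical manifold has no isometries. Every continuous operator is then equivariant, so a universal network must work out where on the manifold it is. Yet it uses the same kernel everywhere and is never given the metric. This raises two questions: (1) Which manifolds and signals can gauge CNNs tell apart? (2) On which manifolds are they universal?

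We start from the Geometric Weisfeiler-Leman test (GWL) of Joshi et al. (2023), which concerns finite graphs in Euclidean space. GWL gives each node a nested equivariant record of its surroundings, and passes to the orbit of that record only when a colour is needed. Relative orientations therefore survive from one iteration to the next. On a manifold, orientations can only be compared by parallel transport. We show that this lets the record measure curvature.

**Contributions.**

- Section 3 defines the Gauge Weisfeiler-Leman test and shows that it separates the same inputs as gauge CNNs.
- Section 4 contains our main theorem. Two signals that the test confuses are isometric on the universal covers, unless the manifold has a *blind foliation*. We rule out such foliations for several large classes of manifolds.
- Section 5 gives counterexamples showing that both covers and foliations are real obstructions.
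- Section 6 derives the universality results, including an exact criterion for all closed surfaces and the threshold at dimension three.

## 2 Background

**Manifolds and Frames.** Throughout, $M$ is a smooth, closed, connected Riemannian manifold of dimension $d\ge2$. We write $\tilde M$ for its universal cover, $\Gamma$ for the deck group, and a tilde for lifts. The structure group $\mathfrak G$ is $O(d)$ or $SO(d)$. For $SO(d)$, manifolds and frames are oriented, and isometries are required to preserve orientation.

A *frame* at $x$ is a linear isometry $u:\mathbb R^d\to T_xM$. Frames form a compact manifold $P$. The group $\mathfrak G$ acts on it by $ug=u\circ g$, and an isometry $\psi$ acts by $\psi u=d\psi\circ u$.

For $v\in\mathbb R^d$, let $\Phi_vu$ be the parallel transport of $u$ along the geodesic $\exp_x(t\,uv)$, $0\le t\le1$. Then
$$\Phi_{sv}\Phi_{tv}=\Phi_{(s+t)v},\qquad \Phi_v(ug)=(\Phi_{gv}u)\,g. \tag{1}$$
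A *word* $w=(v_1,\dots,v_k)$ describes a broken geodesic, and we put $\Phi_w=\Phi_{v_k}\cdots\Phi_{v_1}$. For a fixed $u$, every frame has the form $(\Phi_wu)g$. Isometries and Riemannian coverings commute with each $\Phi_w$.

**Feature Fields.** A *type* is a finite-dimensional orthogonal representation $\rho$ of $\mathfrak G$ on a space $W$. A *field* of this type is a continuous map $f:P\to W$ with $f(ug)=\rho(g)^{-1}f(u)$. Fields carry the supremum norm, and isometries act by $(\psi\cdot f)(\psi u)=f(u)$. *Scalar* fields have trivial $\rho$ and are functions $M\to\mathbb R^c$.

A *signal* is an input field. It is *uniform* if all its values lie in one $\mathfrak G$-orbit. For a scalar signal this means that it is constant.

**Gauge CNNs.** Fix any kernel radius $r>0$. Following Cohen et al. (2019), a convolution from type $\rho$ to type $\rho'$ is
$$(K\star h)(u)=\int_{\mathbb R^d}K(v)\,h(\Phi_vu)\,dv,\qquad K(gv)=\rho'(g)K(v)\rho(g)^{-1}, \tag{2}$$
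where $K$ is smooth and supported in $|v|\le r$. A *layer* is a map $h\mapsto\sigma(h,K\star h)$, with $\sigma$ continuous, $\mathfrak G$-equivariant and applied pointwise. A *gauge CNN* is a finite composition of layers. A *pooled* gauge CNN averages a scalar output over $M$ and applies a continuous function to the result. The same network can be run on every manifold of dimension $d$.

**Curvature.** Let $R(u)$ be the Riemann tensor written in the frame $u$, so that $R(u)(a,b)\in\mathfrak{so}(d)$ for $a,b\in\mathbb R^d$. We use the following classical result (Ambrose, 1956; Cheeger & Ebin, 1975, Chapter 1).

> **Ambrose's theorem.** Let $u,u'$ be frames on two complete, simply connected Riemannian $d$-manifolds. If $R(\Phi_wu)=R(\Phi_wu')$ for all words $w$, then there is an isometry $\psi$ between them with $\psi u=u'$.

## 3 The Gauge Weisfeiler-Leman Test

**Intuition.** In GWL, a node stores the records of its neighbours together with their relative positions, all in one global coordinate system. A manifold has no such system. We instead index neighbours by tangent vectors, and read each neighbour's record in the transported frame.

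**The Test.** For a signal $f$, define
$$\boldsymbol g^{(0)}(u)=f(u),\qquad \boldsymbol g^{(t)}(u)=\big(\boldsymbol g^{(t-1)}(\Phi_vu)\big)_{|v|\le r}.$$
By (1), a long step is a sequence of short ones. The sequence of all the $\boldsymbol g^{(t)}(u)$ therefore carries the same information as the *view*
$$\tau_f(u)=\big(f(\Phi_wu)\big)_{w\text{ a word}} .$$

Given signals $f$ on $M$ and $f'$ on $M'$, of the same type, write $(f,u)\sim(f',u')$ if $\tau_f(u)=\tau_{f'}(u')$. We shorten this to $u\sim u'$ when the signals are clear. From (1),
$$u\sim u'\quad\Longrightarrow\quad \Phi_wu\sim\Phi_wu'\ \text{ and }\ ug\sim u'g. \tag{3}$$

The *colour* of a point is the set of views of its frames, which is a single $\mathfrak G$-orbit. By (3), two signals that share one colour share all their colours. The test *distinguishes* two signals if they share none.

### 3.1 Characterising the expressivity of gauge CNNs

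The test matches the networks both pointwise and after pooling. Proofs are in Appendix B.

**Theorem 1.** *We have $(f,u)\sim(f',u')$ if and only if $N(f)(u)=N(f')(u')$ for every gauge CNN $N$.*

**Proposition 2.** *Some pooled gauge CNN separates $(M,f)$ from $(M',f')$ if and only if the test distinguishes them.*

## 4 Understanding What Gauge CNNs See via the Test

**Overview.** A view lists the signal values at the ends of broken geodesics. It does not say when two such paths end at the same point. A constant signal, for example, has the same view on every manifold. We now show that any variation in the signal usually removes all of this ambiguity except the choice of $\Gamma$. Proofs are in Appendix C.

### 4.1 Role of the signal: revealing curvature

**Definition 3.** A *blind foliation* of $M$ is a smooth foliation such that

- its leaves are totally geodesic and have codimension at least $2$, and
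- some non-constant smooth function on $M$ has gradient everywhere tangent to the leaves.

We call $M$ *transparent* if it has no blind foliation.

**Theorem 4 (main theorem).** *Let $(f,u)\sim(f',u')$, where $f$ is a non-uniform signal on $M$ and $f'$ is a signal on $M'$. Let $\tilde u,\tilde u'$ be lifts of $u,u'$. Then at least one of the following holds.*

1. *There is an isometry $\psi:\tilde M\to\tilde M'$ with $\psi\tilde u=\tilde u'$ and $\psi\cdot\tilde f=\tilde f'$.*
2. *$M$ has a blind foliation. Moreover, every smooth scalar field that a gauge CNN computes from $f$ has gradient tangent to its leaves.*

The signal need only be continuous, and it may vanish outside an arbitrarily small ball. The metric need not be analytic. The foliation in case 2 is defined on all of $M$ and has no singular leaves, which makes it possible to exclude.

**Proposition 5.** *$M$ is transparent in each of the following cases.*

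- *(a) $d=2$.*
- *(b) $M$ is diffeomorphic to an even-dimensional sphere.*
- *(c) $M$ has positive sectional curvature.*
- *(d) $\Gamma$ is finite, and $M$ has no immersed totally geodesic submanifold of dimension between $2$ and $d-2$.*

The second condition in (d) is vacuous for $d=3$. For $d\ge4$, Murphy & Wilhelm (2019) prove that the metrics with no immersed totally geodesic submanifold of dimension between $2$ and $d-1$ contain an open dense set in the $C^q$ topology, for every finite $q\ge2$.

### 4.2 Role of topology: failure to see beyond the universal cover

**Corollary 6.** *Let $M$ be transparent, for instance any closed surface, and let $f$ be non-uniform. All pooled gauge CNNs agree on $(M,f)$ and $(M',f')$ if and only if some isometry $\tilde M\to\tilde M'$ carries $\tilde f$ to $\tilde f'$.*

### 4.3 Role of geometric input

**Proposition 7.** *If the curvature tensor is appended to both signals, then case 1 of Theorem 4 holds for all manifolds and all signals, uniform or not.*

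**Practical Implications.** On a surface with a non-constant signal, adding curvature to the input gives no extra separating power. From dimension three onwards it can, as the next section shows. Neither curvature inputs, larger kernels nor greater depth will separate two inputs whose lifts are isometric.

## 5 Counterexamples on Expressivity

### 5.1 Warped products hide their fibres

Let $B$ and $Q$ be closed connected Riemannian manifolds, and let $\lambda:B\to(0,\infty)$ be smooth. The warped product $B\times_\lambda Q$ has metric $g_B+\lambda^2g_Q$. Write $p$ for its projection to $B$.

**Proposition 8.** *Let $f=f_0\circ p$ be a scalar signal on $B\times_\lambda Q$, and let $u$ be a frame at $(x,y)$. Given $B$, $\lambda$ and $f_0$, the view $\tau_f(u)$ depends only on $x$ and on the map $dp\circ u:\mathbb R^d\to T_xB$. It depends neither on $y$ nor on the manifold $Q$ of the given dimension.*

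When $\dim Q\ge2$, the slices $B\times\{y\}$ form a blind foliation. The network cannot detect the curvature of $Q$, so case 2 of Theorem 4 cannot be dropped.

### 5.2 Periodic domains have too much symmetry

On the square torus $\mathbb R^2/\mathbb Z^2$, consider
$$f(x,y)=\cos 2\pi(5x),\qquad f'(x,y)=\cos2\pi(3x+4y).$$
Their lifts differ by a rotation of the plane, so every pooled gauge CNN gives them the same output.

No isometry of the torus relates them. Indeed, the total energy at the frequencies $(\pm5,0)$ and $(0,\pm5)$ is a continuous invariant of the signal, and it is positive for $f$ and zero for $f'$. Gauge CNNs cannot approximate this invariant.

## 6 Discrimination and Universality

**Overview.** As in Chen et al. (2019) and Joshi et al. (2023), separation determines approximation. Proofs are in Appendix D.

**Theorem 9.** *Let $\mathcal K$ be a compact set of signals on $M$, and let $F$ be a continuous map from $\mathcal K$ to fields of some type. Then $F$ is a uniform limit of gauge CNNs if and only if*
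$$(f,u)\sim(f',u')\ \Longrightarrow\ F(f)(u)=F(f')(u')\qquad\text{for all } f,f'\in\mathcal K.$$
*Linear layers followed by one pointwise equivariant polynomial suffice.*

**Definition 10.** Gauge CNNs are *universal on $M$* if every continuous, isometry-equivariant operator between fields, of any input and output types, is a uniform limit of gauge CNNs on every compact set of non-uniform signals.

Some restriction on the signals is unavoidable. On a constant signal every scalar output is constant, whereas the operator that returns the scalar curvature is equivariant.

**Definition 11.** A *hidden symmetry* of $M$ is an isometry $\psi$ of $\tilde M$ such that $\psi\Gamma\psi^{-1}\ne\Gamma$, and some non-constant continuous function on $\tilde M$ is invariant under both $\Gamma$ and $\psi\Gamma\psi^{-1}$.

**Theorem 12.** *If $M$ has a hidden symmetry, gauge CNNs are not universal on $M$. If $M$ is transparent and has no hidden symmetry, they are universal on $M$. In particular, they are universal on a closed surface if and only if it has no hidden symmetry.*

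The rotation in Section 5.2 is a hidden symmetry. Among hyperbolic surfaces both outcomes occur.

**Proposition 13.** *A non-normal finite Riemannian cover of a closed manifold has a hidden symmetry. A hyperbolic surface has none if $\Gamma$ is maximal among discrete groups of isometries.*

On simply connected manifolds only the foliations can obstruct universality, and the threshold is sharp.

**Theorem 14.** *Consider closed simply connected manifolds.*

- *(a) Gauge CNNs are universal on all such manifolds of dimension $d$ if and only if $d\le3$.*
- *(b) In every dimension, they are universal for an open dense set of metrics, for all positively curved metrics, and for all metrics on even-dimensional spheres.*
- *(c) With curvature appended to the input, they are universal on every such manifold, and uniform signals may be included.*

A single network can also serve a whole dataset of shapes.

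**Corollary 15.** *Let $M$ be closed and simply connected, with $d\le3$. Let $\mathcal K$ be a set of pairs (metric, non-constant scalar signal) that is compact in the $C^\infty\times C^0$ topology. Every continuous function on $\mathcal K$ that agrees on isometric pairs is a uniform limit of pooled gauge CNNs. If the metric is fixed, constant signals may be included.*

## 7 Conclusion

Carrying the nested records of GWL along geodesics gives an exact description of gauge CNNs. On non-uniform signals, these networks can fall short of universality for only two reasons. A blind foliation may conceal curvature, or the universal cover may have a symmetry that the manifold lacks. The first never happens on a surface, and neither happens on a simply connected 3-manifold.

**Future Work.** Natural next steps are to bound the depth and tensor order needed for a given accuracy, and to treat connections other than the Levi-Civita connection, as in sheaf networks and lattice gauge theory.

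## Appendix A. Discussion

**Related Work.** The closest approximation results concern the plane (Yarotsky, 2022), group CNNs (Kumagai & Sannai, 2020), Euclidean point clouds and graphs (Dym & Maron, 2021; Sverdlov & Dym, 2025), gauge fields on a flat lattice (Favoni et al., 2022), and bundles over finite structures (Maruyama, 2026). Weisfeiler-Leman tests have also been developed for complexes with ambient coordinates (Wang & Rieck, 2026) and for graphs embedded in surfaces (arXiv:2612.49433). Tandon et al. (2026) study the convergence of discretised networks to operators on bundles. We know of no earlier description of what the networks (2) separate or approximate on a general Riemannian manifold.

Several of our tools are borrowed.

- The nested record and its orbit colouring adapt Joshi et al. (2023).
- Tensor moments followed by group averaging are standard in universality proofs (Yarotsky, 2022; Dym & Maron, 2021).
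- Equality of views is indistinguishability in the sense of control theory (Hermann & Krener, 1977).
- Differences of curvature tensors govern the rolling of one manifold on another, where warped products also appear as exceptions (Chitour & Kokkonen, 2016).
- The Bianchi, Jacobi and Riccati computations follow the theory of nullity foliations (Chern & Kuiper, 1952; Ferus, 1970; Maltz, 1972).
- The term "hidden symmetry" comes from a related notion for hyperbolic manifolds (Neumann & Reid, 1992).

The main new step is to take the common nullity of all curvature differences that the test cannot detect, and to show that its rank is the same everywhere.

**Limitations.** We analyse the continuous model (2), not a particular mesh discretisation. Depth and tensor order may grow with the required accuracy, and we give no rates. We do not claim that every blind foliation causes a failure. For manifolds that have one, the exact criterion we prove is Theorem 9.

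## Appendix B. Proofs for the Equivalence between the Test and Gauge CNNs (Section 3.1)

**Proof of Theorem 1.** The input agrees on equivalent frames, as the empty word shows. If a field agrees on equivalent frames, then so does its convolution, by (2) and (3). So does any pointwise function of the two. Induction on layers gives one direction.

For the other, fix a smooth radial function $\chi$ that is positive on $|v|<r$ and zero elsewhere. The kernels $K_m(v)y=\chi(v)\,v^{\otimes m}\otimes y$ satisfy the constraint in (2), and
$$(K_{m_1}\star\cdots\star K_{m_k}\star f)(u)=\int\prod_{i}\chi(v_i)\;v_1^{\otimes m_1}\otimes\cdots\otimes v_k^{\otimes m_k}\otimes f(\Phi_{(v_1,\dots,v_k)}u)\,dv_1\cdots dv_k. \tag{4}$$
These are all the moments of the continuous, compactly supported function $\prod_i\chi(v_i)\,f(\Phi_wu)$, so they determine it. They therefore determine $f(\Phi_wu)$ for all words with letters shorter than $r$, and by (1) for all words. ∎

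The next lemma is used for each approximation statement.

**Lemma 16.** *Let $\mathcal X$ be a compact space of triples $z=(M,f,u)$, closed under the action of $\mathfrak G$ on $u$, on which the moments (4) are continuous. Let $F:\mathcal X\to W$ be continuous and constant on classes of $\sim$, with $F(zg)=\rho(g)^{-1}F(z)$. Then $F$ is a uniform limit of gauge CNNs consisting of linear layers and one final equivariant polynomial.*

*Proof.* By the previous proof, two triples have the same moments exactly when they are equivalent. The Stone–Weierstrass theorem gives a finite list $\Lambda$ of moments and a polynomial $q$ with $|F-q\circ\Lambda|<\varepsilon$ on $\mathcal X$. The list $\Lambda$ is the output of a linear gauge CNN, of some type $\rho'$. Put
$$\bar q(y)=\int_{\mathfrak G}\rho(g)\,q(\rho'(g)^{-1}y)\,dg.$$
This is an equivariant polynomial, and
$$F(z)-\bar q(\Lambda(z))=\int_{\mathfrak G}\rho(g)\big[F(zg)-q(\Lambda(zg))\big]\,dg$$
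has norm less than $\varepsilon$. ∎

**Smoothing.** Take $\epsilon$ smaller than $r$ and than the injectivity radii involved. Let $S_\epsilon$ be convolution with $\chi_\epsilon\,\mathrm{Id}$, where $\chi_\epsilon$ is a smooth radial probability density that is positive exactly on $|v|<\epsilon$. Substituting $y=\exp_x(uv)$ writes $S_\epsilon$ as an integral operator with a smooth kernel. Hence $S_\epsilon h$ is smooth for every field $h$, and $S_\epsilon h\to h$ uniformly as $\epsilon\to0$.

**Proof of Proposition 2.** If no colour is shared, apply Lemma 16 to the function that is $0$ on $P$ and $1$ on $P'$. Averaging the output of the resulting network separates the two inputs.

Now suppose that $u\sim u'$, and let $h,h'$ be the scalar outputs of one network on the two inputs. The operator $S_\epsilon$ preserves the mean of a scalar field, because the geodesic flow preserves the Liouville measure and $|v|$.

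The kernel of $S_\epsilon$ is continuous, non-negative, and positive near the diagonal. Since $M$ is compact and connected, some power of $S_\epsilon$ has a kernel bounded below by a positive constant. That power shrinks $\max h-\min h$ by a fixed factor. Hence $S_\epsilon^nh$ converges uniformly to the mean of $h$, and likewise for $h'$.

By Theorem 1, $S_\epsilon^nh(u)=S_\epsilon^nh'(u')$ for all $n$. The two means therefore agree. ∎

## Appendix C. Geometry Proofs (Sections 4 and 5)

### C.1 The main theorem

**Proof of Theorem 4.** We work on the disjoint unions $M\sqcup M'$ and $P\sqcup P'$, using separate copies if $M=M'$. Every colour occurs on both manifolds. Rename the two given frames $u_0$ and $u_0'$.

Call a function on $P\sqcup P'$ *observable* if it is constant on classes of $\sim$. The coordinates of $u\mapsto(S_\epsilon f)(\Phi_wu)$, with $f'$ in place of $f$ on $P'$, are smooth and observable. Letting $\epsilon\to0$ shows that smooth observables separate inequivalent frames.

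For a frame $u$, define
$$\mathcal D(u)=\{R(u_1)-R(u_2):u_1\sim u_2\sim u\}.$$
Its elements have the algebraic symmetries of a curvature tensor. Put
$$H(u)=\operatorname{span}\{D(a,b)c: D\in\mathcal D(u),\ a,b,c\in\mathbb R^d\},\qquad V(u)=H(u)^\perp.$$
By those symmetries, $y\in V(u)$ if and only if every $D\in\mathcal D(u)$ vanishes when $y$ is put in one slot, and the choice of slot does not matter.

By (3), the subspaces $H_x=uH(u)$ and $V_x=uV(u)$ of $T_xM$ do not depend on the frame $u$ at $x$. Their dimensions depend only on the colour of $x$.

*Step 1: if $H=0$ everywhere, then case 1 holds.*

In this situation $R(\Phi_wu_0)=R(\Phi_wu_0')$ for all $w$. Ambrose's theorem gives an isometry $\psi:\tilde M\to\tilde M'$ with $\psi\tilde u_0=\tilde u_0'$. It commutes with $\Phi_w$ and with $\mathfrak G$, so $\tilde f'(\psi\tilde u)=\tilde f(\tilde u)$ at every frame $\tilde u=(\Phi_w\tilde u_0)g$. These are all the frames.

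From now on assume that $k=\max_x\dim H_x>0$. A non-zero skew matrix has rank at least two, so $k\ge2$. Let $\Omega=\{x:\dim H_x=k\}$.

*Step 2: undetected curvature preserves the view.* We claim that
$$u\exp(tA)\sim u\qquad\text{for all } t\in\mathbb R \text{ and all } A=D(a,b),\ D\in\mathcal D(u). \tag{5}$$

Let $\mathsf B_a$ be the vector field on frames whose flow is $\Phi_{ta}$. For $A\in\mathfrak{so}(d)$, let $A^*$ be the vector field whose flow is $u\mapsto u\exp(tA)$. By (3), both send smooth observables to smooth observables. The structure equations of the Levi-Civita connection (Kobayashi & Nomizu, 1963, Chapter III) give
$$[\mathsf B_a,\mathsf B_b]_u=-\big(R(u)(a,b)\big)^*_u .$$

Let $u_1\sim u_2\sim u$, put $A_i=R(u_i)(a,b)$, and let $\varphi$ be a smooth observable. Then
$$(A_i^*\varphi)(u)=(A_i^*\varphi)(u_i)=-([\mathsf B_a,\mathsf B_b]\varphi)(u_i).$$
The right side is the same for $i=1,2$. So $A=A_1-A_2$ satisfies $(A^*\varphi)(u)=0$ for every smooth observable $\varphi$.

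Applying this to the observable $\varphi(\,\cdot\,\exp(tA))$ shows that $\frac{d}{dt}\varphi(u\exp(tA))=0$ for all $t$. Since smooth observables separate classes, (5) follows.

*Step 3: $\Omega$ is open, and $V$ is smooth on it.*

Let $u$ be a frame at $x$, and let $D=R(u_1)-R(u_2)\in\mathcal D(u)$. Define a smooth tensor field $\hat D$ near $x$ by declaring its components in the frame $\Phi_vu$, for small $v$, to be
$$R(\Phi_vu_1)-R(\Phi_vu_2).$$
By (3), these components lie in $\mathcal D(\Phi_vu)$.

If $x\in\Omega$, finitely many such extensions give $k$ smooth vector fields that lie in $H$ and are independent near $x$. By maximality of $k$, they span $H$ near $x$. This proves the step.

We record two properties of $\hat D$ at its centre $x\in\Omega$. First, the covariant derivative of $\hat D$ at $x$ has components $(\nabla R)(u_1)-(\nabla R)(u_2)$. It therefore satisfies the second Bianchi identity
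$$(\nabla_X\hat D)(Y,Z)+(\nabla_Y\hat D)(Z,X)+(\nabla_Z\hat D)(X,Y)=0. \tag{6}$$
Second, let $Y(s)$ be a $V$-valued field along a curve that passes through $x$ with velocity $X$. Differentiating $\hat D(Y(s),\cdot)=0$ gives
$$(\nabla_X\hat D)(Y,\cdot)=-D(\nabla_sY,\cdot), \tag{7}$$
and the same holds with $Y$ in any other slot.

*Step 4: on $\Omega$, the distribution $V$ is tangent to a totally geodesic foliation.*

Let $Y,Y'$ be local sections of $V$. Apply (6), with arguments $Y,X_1,X_2$, to the vector $Y'$, and use (7) on each term. We obtain
$$D(X_1,X_2)\nabla_YY'+D(X_2,\nabla_{X_1}Y)Y'+D(\nabla_{X_2}Y,X_1)Y'=0.$$
The last two terms vanish because $Y'\in V$. Since $D$, $X_1$ and $X_2$ are arbitrary, $\nabla_YY'\in V$.

Thus $V$ is integrable with totally geodesic leaves. In particular, a geodesic that starts tangent to $V$ stays tangent to $V$ while it remains in $\Omega$.

*Step 5: $\Omega$ contains all of $M$.*

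Suppose not, and put $Z=M\setminus\Omega$. This is a non-empty closed set, and it is a union of colour classes of $M$. The set $M\cap\Omega$ is also non-empty, because every colour occurs in $M$.

Take a shortest unit-speed geodesic $\gamma:[-\delta,\ell]\to M$ from a point of $M\cap\Omega$ to $Z$, parametrised so that $\delta,\ell>0$. Then $\gamma(t)\in\Omega$ for $t<\ell$. Choose a frame $u$ at $x=\gamma(0)$, and write $\gamma'(0)=ue$.

We first show that $\gamma'(0)\in V_x$. The vector $e$ is the only unit vector with $\exp_x(\ell\,ue)\in Z$, since a second one would give a shortest path from $\gamma(-\delta)$ to $Z$ with a corner at $x$. For $A$ as in (5), equation (3) gives $\Phi_{\ell e}(u\exp(tA))\sim\Phi_{\ell e}u$. So $\exp_x(\ell\,u\exp(tA)e)$ has the colour of $\gamma(\ell)$, and hence lies in $Z$. By uniqueness, $\exp(tA)e=e$, so $Ae=0$. This holds for all such $A$, which means that $e\in V(u)$.

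Next we transport $H$ along $\gamma$. Fix $D=R(u_1)-R(u_2)\in\mathcal D(u)$ and $X_1,X_2\in T_xM$. Extend $\gamma'(0)$ to a local section $Y$ of $V$, and choose curves $c_i$ through $x$ with velocities $X_i$. The geodesic variations
$$\gamma_{i,s}(t)=\exp_{c_i(s)}\big(tY(c_i(s))\big)$$
define Jacobi fields $J_i$ on all of $[0,\ell]$, with $J_i(0)=X_i$. For each $t<\ell$ and all small enough $s$, Step 4 gives $\partial_t\gamma_{i,s}(t)\in V$. The covariant $s$-derivative of this field at $s=0$ is $J_i'(t)$.

Let $D_t$ be the tensor at $\gamma(t)$ with components $R(\Phi_{te}u_1)-R(\Phi_{te}u_2)$ in the parallel frame $\Phi_{te}u$. For $t<\ell$, form its extension $\hat D_t$ centred at $\gamma(t)$. By (1), this extension equals $D_{t'}$ at $\gamma(t')$ for $t'$ near $t$. Equations (6) and (7) now give
$$
\begin{aligned}
D_t'(J_1,J_2)&=-(\nabla_{J_1}\hat D_t)(J_2,\gamma')-(\nabla_{J_2}\hat D_t)(\gamma',J_1)\\
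&=-D_t(J_1',J_2)-D_t(J_1,J_2').
\end{aligned}
$$
So the endomorphism $D_t(J_1,J_2)$ is parallel on $[0,\ell)$. By continuity, $D_\ell(J_1(\ell),J_2(\ell))$ is the parallel transport of $D(X_1,X_2)$.

Since $D_\ell\in\mathcal D(\Phi_{\ell e}u)$, the image of this endomorphism lies in $H_{\gamma(\ell)}$. Varying $D$, $X_1$ and $X_2$ shows that $H_{\gamma(\ell)}$ contains the parallel transport of $H_x$. It therefore has dimension $k$, contradicting $\gamma(\ell)\in Z$.

*Step 6: the foliation is blind.*

By Steps 4 and 5, $V$ defines a totally geodesic foliation of $M$ of codimension $k\ge2$. Let $h$ be a smooth real function on $M$ computed from $f$ by a gauge CNN. By (3), (5) and Theorem 1,
$$h\big(\exp_x(s\,u\exp(tA)c)\big)=h\big(\exp_x(s\,uc)\big)$$
for all $s,t\in\mathbb R$ and $c\in\mathbb R^d$. Differentiating in $s$ and $t$ at zero gives $\langle\nabla h,uAc\rangle=0$. The vectors $uAc$ span $H_x$, so $\nabla h\in V$.

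Finally, $f$ is non-uniform, so $\theta\circ f$ is non-constant for some continuous $\mathfrak G$-invariant function $\theta$, such as the distance to one of the orbits that $f$ meets. For small $\epsilon$, the function $h=S_\epsilon(\theta\circ f)$ is smooth, non-constant and computed by a gauge CNN. This gives case 2. ∎

**Proof of Corollary 6.** If all pooled networks agree, Proposition 2 gives a pair of equivalent frames, and Theorem 4 gives the isometry. Conversely, isometries and coverings commute with $\Phi_w$. So for any frame $\tilde u$, the projections of $\tilde u$ and $\psi\tilde u$ are equivalent, and Proposition 2 applies. ∎

**Proof of Proposition 7.** Equivalent frames now have the same curvature, so $H=0$. Step 1 applies, and it does not use non-uniformity. ∎

### C.2 Transparent manifolds

**Proof of Proposition 5.** Suppose that $M$ has a blind foliation, with tangent distribution $V$ and non-constant function $h$. Put $H=V^\perp$. Then $\dim V\ge1$ and $k=\dim H\ge2$.

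(a) These inequalities force $d\ge3$.

(b) On a sphere of dimension at least two, the bundles $V$ and $H$ are orientable. Their Euler classes lie in degrees strictly between $0$ and $d$, so they vanish. Then $e(TM)=e(V)\smile e(H)=0$. This contradicts the fact that the Euler characteristic is $2$.

(c) Let $\gamma$ be a geodesic with $\gamma'(0)=\nabla h\ne0$. It is tangent to $V$ for all time, and $V$ and $H$ are parallel along it. Define $C(t):H\to H$ by
$$C(t)X=(\nabla_XY)^H,$$
where $Y$ is any section of $V$ extending $\gamma'(t)$. This does not depend on the extension, so $C$ is defined and smooth on all of $\mathbb R$.

The self-adjoint operator $R_\gamma=R(\cdot,\gamma')\gamma'$ preserves $V$, since the leaves are totally geodesic. Hence it preserves $H$. A variation through geodesics tangent to $V$ gives a Jacobi field $J$ with
$$(J^H)'=CJ^H,\qquad (J^H)''=-R_\gamma J^H.$$
The value of $J^H$ at any given time can be chosen freely. Therefore
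$$C'+C^2+R_\gamma|_H=0.$$

The operator $C(0)$ is the restriction of the Hessian of $h$ to $H$, so it is symmetric. By uniqueness of solutions, $C(t)$ is symmetric for all $t$. Its trace $c$ then satisfies $c'\le-c^2/k-\kappa$ for some constant $\kappa>0$. This forces $c\to-\infty$ in finite time, a contradiction.

(d) The leaves must be one-dimensional. Pass to the universal cover, which is compact. There $V$ is spanned by a unit field $n$ with $\nabla_nn=0$. Its dual form $\alpha$ satisfies
$$d\alpha(n,X)=\langle\nabla_nn,X\rangle-\langle\nabla_Xn,n\rangle=0.$$
By Cartan's formula, the flow of $n$ preserves $d\alpha$.

Let $L$ be a non-empty regular level set of $h$. Near $L$, the form $\alpha$ is a multiple of $dh$, so $\alpha\wedge d\alpha=0$. Contracting with $n$ gives $d\alpha=0$ near $L$.

Every point is joined to $L$ by a shortest geodesic. This geodesic is normal to $L$, and so is a flow line of $\pm n$. Hence $d\alpha=0$ everywhere. Then $\alpha$ is the differential of a function on a compact manifold, and must vanish somewhere. This contradicts $|\alpha|=1$. ∎

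### C.3 Warped products

**Proof of Proposition 8.** Let $u(t)=\Phi_{tv}u$, let $x(t)\in B$ be the projection of its base point, and put $E(t)=dp\circ u(t)$.

We use the formulas for the connection of a warped product (O'Neill, 1983, Chapter 7). For two fields lifted from $B$, the covariant derivative is that of $B$. Mixed derivatives are tangent to the fibre. For two fields $U,U'$ tangent to the fibre, the $B$-component of $\nabla_UU'$ is $-\langle U,U'\rangle\nabla\log\lambda$.

For $b\in\mathbb R^d$, the fibre components of $u(t)v$ and $u(t)b$ have inner product $\langle v,b\rangle-\langle Ev,Eb\rangle$. Since $u(t)b$ is parallel,
$$x'=Ev,\qquad \nabla^B_t(Eb)=\big(\langle v,b\rangle-\langle Ev,Eb\rangle\big)\nabla\log\lambda .$$
This is a closed system of ordinary differential equations for $(x,E)$, in which $Q$ does not appear. By induction on the length of $w$, the pair $(x,E)$ at $\Phi_wu$ depends only on its initial value. Hence so does $f(\Phi_wu)=f_0(x)$. ∎

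## Appendix D. Universality and Discrimination Proofs (Section 6)

**Proof of Theorem 9.** Necessity follows from Theorem 1 by taking limits. Sufficiency is Lemma 16 with $\mathcal X=\mathcal K\times P$. ∎

**Proof of Theorem 12.** Suppose that $M$ is transparent and has no hidden symmetry. Let $(f,u)\sim(f',u')$, with both signals non-uniform. Theorem 4 gives an isometry $\psi$ of $\tilde M$ with $\psi\tilde u=\tilde u'$ and $\psi\cdot\tilde f=\tilde f'$.

Choose a continuous $\mathfrak G$-invariant $\theta$ for which $\theta\circ\tilde f'$ is non-constant. This function is invariant under both $\Gamma$ and $\psi\Gamma\psi^{-1}$, so the two groups are equal. Thus $\psi$ descends to an isometry of $M$ that carries $(f,u)$ to $(f',u')$. Every equivariant $F$ then satisfies $F(f')(u')=F(f)(u)$, and Theorem 9 applies.

Conversely, let $\psi$ be a hidden symmetry, with invariant function $\tilde h$. The functions $\tilde h\circ\psi$ and $\tilde h$ are both $\Gamma$-invariant, so they descend to non-constant signals $f$ and $f'$. Fix a frame $\tilde u$, and let $u,u'$ be the projections of $\tilde u$ and $\psi\tilde u$. Then $(f,u)\sim(f',u')$.

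No isometry of $M$ maps $u$ to $u'$. If one did, a lift of it would agree with $\psi$ on the frame $\tilde u$, and so would equal $\psi$. But lifts normalise $\Gamma$.

So $u$ and $u'$ have distinct images in the compact Hausdorff $\mathfrak G$-space $\mathrm{Isom}(M)\backslash P$. By the Peter–Weyl theorem, some finite-dimensional $\mathfrak G$-invariant space $U$ of continuous functions on this quotient separates them. Evaluation defines an isometry-invariant field $\xi:P\to U^*$ with $\xi(u)\ne\xi(u')$. The operator with constant value $\xi$ is continuous and equivariant. By Theorem 9, it cannot be approximated on $\{f,f'\}$. ∎

**Proof of Proposition 13.** Let $M$ cover $M_0$, with $\Gamma$ not normal in the deck group $\Gamma_0$ of $M_0$. Take $\psi\in\Gamma_0$ outside the normaliser of $\Gamma$. Both $\Gamma$ and $\psi\Gamma\psi^{-1}$ lie in $\Gamma_0$, so both preserve the lift of any non-constant function on $M_0$.

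Now let $M$ be a hyperbolic surface with $\Gamma$ maximal. Let $\tilde h$ be non-constant and invariant under $\Gamma$ and $\psi\Gamma\psi^{-1}$. The isometries that preserve $\tilde h$ form a closed group. Its Lie algebra is invariant under the Zariski dense group $\Gamma$, so it is $0$ or $\mathfrak{sl}_2(\mathbb R)$. The second case would make $\tilde h$ constant.

The group is therefore discrete, and equals $\Gamma$ by maximality. Hence $\psi\Gamma\psi^{-1}\subseteq\Gamma$. These two groups have quotients of equal area, so they are equal. ∎

**Proof of Theorem 14.** A simply connected manifold has no hidden symmetry. Theorem 12, Proposition 5 and the theorem of Murphy and Wilhelm give (b), and also (a) for $d\le3$.

For $d\ge4$, take $M=S^2\times_\lambda Q$, where $\lambda$ is arbitrary and $Q$ is a sphere of dimension $d-2$ with non-constant scalar curvature. This manifold is simply connected. Let $f$ be a non-constant signal pulled back from $S^2$. By Proposition 8, all points of a fibre $\{x\}\times Q$ have the same colour.

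The scalar curvature of $M$ is a function of $x$ plus $\mathrm{scal}_Q/\lambda(x)^2$, so it varies along the fibre. The operator that returns it is continuous and equivariant, but by Theorem 9 it cannot be approximated at $f$. This completes (a).

For (c), Proposition 7 shows that equivalent framed signals differ by an isometry of $M$. Apply Theorem 9 to the compact set $\{(f,R):f\in\mathcal K\}$. ∎

**Proof of Corollary 15.** Let $\mathcal X$ consist of the elements of $\mathcal K$, each paired with a frame for its metric. This space is compact. The moments (4) are continuous on it, since geodesics and parallel transport depend continuously on the metric.

By Theorem 4 and Proposition 5, equivalent points of $\mathcal X$ come from isometric pairs. For a fixed metric this remains true with constant signals included, since a constant signal shares a view with no other signal on that manifold.

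Regard the target function as a scalar field that is constant over $M$. Lemma 16 approximates it uniformly by a gauge CNN, and averaging over $M$ does not increase the error. ∎
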